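\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{A Positive Error Exponent for Belief Propagation Decoding of Low-Rate Repeat Multiple Accumulate Codes on the Binary Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeat multiple accumulate codes can have linear minimum distance, but their factor graphs contain trapping sets of all sizes with only two unsatisfied checks. We study the error floor of these codes under belief propagation with the flooding schedule and with messages that are neither clipped nor quantized. Let $q$ be the repetition factor and $m$ the number of accumulators, with $m\ge3$ and $q\ge5$, or $m=2$ and $q\ge8$. On any binary symmetric channel for which density evolution converges, we prove that almost every code of length $N$ has block error probability $e^{-\Omega(N)}$ after $cN^{1/m}$ iterations, for a small constant $c$. With channel values of sufficiently large magnitude, the same decoder corrects a constant fraction of worst-case errors. Linear programming decoding on the same graphs has neither property. Some restriction on $q$ is necessary. For $m=2$, $q=3$, and small crossover probability, almost every code has block error probability at least $\exp(-N^{2/3}\ln N)$ after any number of iterations between $\ln N$ and $N^{2/3}/\ln N$.
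\end{abstract}

\section{Introduction}

The error floor of an iteratively decoded code often has little to do with its minimum distance. It is usually explained by trapping sets \cite{ric03} or by pseudocodewords \cite{KV03}. An $(a,b)$ trapping set consists of $a$ variable nodes whose induced subgraph has $b$ checks of odd degree.

Repeat multiple accumulate (RMA) codes are a natural test of these explanations. They concatenate a $q$-fold repetition code with $m$ accumulators. For $q\ge3$ and $m\ge2$, both the minimum distance \cite{Pf03,KZKC08} and the stopping distance \cite{GR09} grow linearly with the block length $N$. On the other hand, Koller, Graell i Amat, Kliewer, and Costello \cite{KGKC09} enumerated the trapping sets of these codes and found that there is no regime in which the smallest ones have linear size. Indeed, $a$ consecutive code bits form an $(a,2)$ trapping set for any choice of interleavers. They left open how likely the turbo decoder or the belief propagation (BP) decoder is to be trapped, and hence whether the linear distance is of any use to these decoders on channels with errors.

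The usual methods do not answer this question. Density evolution \cite{RU01} describes a fixed number of iterations. Continuing it while neighborhoods are free of cycles gives block error bounds of the form $\exp(-N^a)$ with $a<1$ for suitable codes \cite{LTZC05}. Exponential bounds are known for low-density parity-check (LDPC) codes under bit flipping \cite{SS96}, under hard-decision and clipped message passing \cite{BM01}, and under linear programming (LP) decoding \cite{FMSSW07}; see also \cite{KRI14} for saturated BP. These arguments use an expansion property that the $(a,2)$ trapping sets rule out. Butler and Siegel \cite{BS14} gave evidence that error floors of LDPC codes attributed to trapping sets are largely an effect of message saturation. This suggests studying the unsaturated decoder.

In this paper we analyze exact BP with the flooding schedule, run for $cN^{1/m}$ iterations with $c$ a small constant. Suppose that $m\ge3$ and $q\ge5$, or $m=2$ and $q\ge8$. On any binary symmetric channel (BSC) for which density evolution converges, we show that almost every RMA code has exponentially small block error probability. The general theorem covers bounded channel log-likelihood ratios (LLRs), under an explicit lower bound on $q$, and tolerates a linear number of adversarial changes. The same graphs have pseudocodewords that make the error exponent of LP decoding zero. Thus neither the small trapping sets nor the pseudocodewords of these codes prevent exponential decay under BP.

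We also show that linear minimum distance and linear stopping distance do not suffice. For the rate-$1/3$ repeat accumulate accumulate (RAA) code, which is the example drawn in \cite{KGKC09}, we exhibit a trapping set of size $N^{2/3+o(1)}$. At small crossover probabilities it can hold exact BP for $N^{2/3-o(1)}$ iterations.

The proof uses the growth of the messages. At the $i$th accumulator from the channel, messages have order $t^i$ after $t$ iterations, and wrong messages obey an upper bound of the same order. We therefore view the graph at iteration $t$ in blocks of $t$ trellis sections. At this scale the interleavers do expand, and we show that only $O(N/t^i)$ blocks of the $i$th accumulator can be unreliable.

\section{Belief propagation for repeat multiple accumulate code ensembles}
\label{sec:bp}

Let $q\ge3$, $m\ge2$, $N=qK$, and $[N]=\{1,\dots,N\}$. We call the accumulators \emph{levels} and number them from the channel, so that $\mathbf{x}^1$ is transmitted. The check at \emph{position} $k\in[N]$ of level $i$ is
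\[
x^i_{k-1}+x^i_k+v^i_k=0,\qquad
v^i_k=x^{i+1}_{\pi_i(k)}\ \ (i<m),\qquad v^m_k=u_{\lceil\pi_m(k)/q\rceil}.
\]
The interleavers $\pi_1,\dots,\pi_m$ are independent uniform permutations of $[N]$. A property holds for \emph{almost every code} if its probability tends to one as $N\to\infty$. As in \cite{KGKC09}, the trellises are terminated, i.e., $x^i_0=x^i_N=0$. This costs at most $m$ information bits.

An information node $u$ \emph{owns} the set $P(u)$ of the $q$ positions of level $m$ that it feeds. Distinct positions with the same owner are \emph{siblings}. We write $P(U)=\bigcup_{u\in U}P(u)$.

By the symmetry of BP, we may assume that the all-zero word is sent. The channel LLRs are $L_1,\dots,L_N\in[-\ell,\ell]$. The check node operation $x\boxplus y=2\tanh^{-1}(\tanh\frac x2\tanh\frac y2)$ is $1$-Lipschitz in each argument and satisfies
\begin{equation}\label{eq:box}
|x\boxplus y|\le\min\{|x|,|y|\},\qquad e^{-(x\boxplus y)}\le e^{-x}+e^{-y}.
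\end{equation}

At time $s$, check $k$ of level $i$ receives $f^i_{k-1}(s)$ from $x^i_{k-1}$, $g^i_k(s)$ from $x^i_k$, and $d^i_k(s)$ from $v^i_k$. It returns
\[
a^i_k(s)=f^i_{k-1}(s)\boxplus g^i_k(s)
\]
to $v^i_k$. The message reaching $x^i_k$ from the channel side is $h^i_k(s)$, where $h^1_k(s)=L_k$ and $h^{i+1}_{\pi_i(k)}(s)=a^i_k(s)$. The known nodes $x^i_0$ and $x^i_N$ always send $+\infty$. All other variable nodes send $0$ at time $0$, and afterwards
\begin{equation}\label{eq:bp}
\begin{split}
f^i_k(s+1)&=h^i_k(s)+\big(f^i_{k-1}(s)\boxplus d^i_k(s)\big),\\
g^i_k(s+1)&=h^i_k(s)+\big(g^i_{k+1}(s)\boxplus d^i_{k+1}(s)\big),\\
d^{i-1}_j(s+1)&=\big(f^i_{k-1}(s)\boxplus d^i_k(s)\big)+\big(g^i_{k+1}(s)\boxplus d^i_{k+1}(s)\big),\qquad k=\pi_{i-1}(j),\\
d^m_k(s+1)&=\sum_{j\text{ sibling of }k}a^m_j(s).
\end{split}
\end{equation}
The decision on $u$ at iteration $s+1$ is given by the sign of $\sum_{j\in P(u)}a^m_j(s)$. A block error occurs if some information bit is wrong.

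Density evolution gives the laws of the messages on the tree without ends, when the $L_k$ are independent copies of a random variable $L$. We call $L$ \emph{convergent} if $\E e^{-M(s)/2}\to0$ as $s\to\infty$ for each message type $M\in\{f^i,g^i,d^i\}$. For the LLR of a symmetric channel, this is the usual condition that density evolution succeeds \cite{RU08}. We do not require $L$ to be symmetric.

\begin{thm}\label{thm:main}
Put $r=2$ if $m=2$ and $r=1$ if $m\ge3$. Let $L\in[-\ell,\ell]$ be convergent, with mean $\mu>0$, and suppose that
\begin{equation}\label{eq:cond}
q-2>r\left(1+\frac{\ell}{\mu}\right).
\end{equation}
For every sufficiently small $c>0$ there is a $\delta>0$ such that almost every code has the following property. With probability at least $1-e^{-\delta N}$ over independent copies $L_1,\dots,L_N$ of $L$, BP decides all information bits correctly at iteration $T=\lfloor cN^{1/m}\rfloor$, and it still does so after any set of at most $\delta N$ of the $L_k$ is replaced by arbitrary values in $[-\ell,\ell]$.
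\end{thm}

The proof requires an estimate for each of the two component codes. These are derived in the next two sections and combined in Section~\ref{sec:ens}.

\section{Message bounds for the accumulate code}
\label{sec:acc}

Throughout, $s<N/3$. Since $\sum_{\tau<s}\binom{\tau}{i-1}=\binom si$, induction in \eqref{eq:bp} with the first part of \eqref{eq:box} gives
\begin{equation}\label{eq:cap}
|f^i_k(s)|\le\ell\binom si\ \ (s<k<N),\qquad
|g^i_k(s)|\le\ell\binom si\ \ (k<N-s),\qquad
|a^i_k(s)|\le\ell\binom si\ \ (\text{all }k).
\end{equation}

Fix numbers $\mu>\mu_0>\mu_1>\dots>\mu_m>0$. In the definitions below and in Lemma~\ref{lem:acc}, $\mu$ need not be the mean of $L$. Choose $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
(4m+4)\gamma(\mu+\ell)\le\min_{1\le i\le m}(\mu_{i-1}-\mu_i),
\end{equation}
and put $z_i(s)=(\mu+\ell)\binom si$. At time $s$, position $k$ of level $i$ is called
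\begin{itemize}
\item \emph{interior} if $s+1<k<N-s$;
\item \emph{weak} if $\min\{f^i_{k-1}(s),g^i_k(s)\}<\mu_i\binom si+1$;
\item \emph{faulty} if $d^i_k(s)<\mu\binom si$;
\item \emph{heavy}, for $i=1$, if $\sum_{j\in I}(\mu_0-L_j)>\gamma(\mu+\ell)s$ for some interval $I\subseteq[k-s,k+s]\cap[N]$;
\item \emph{heavy}, for $i\ge2$, if more than $\gamma s$ indices $j$ with $|j-k|\le s$ satisfy $h^i_j(\tau)<\mu_{i-1}\binom{\tau}{i-1}$ for some $\tau\in[\gamma s,s)$.
\end{itemize}
By \eqref{eq:box}, a position that is not weak has $a^i_k(s)\ge\mu_i\binom si$. The \emph{size} of a fault is
\[
X^i_k(s)=\min\Big\{z_i(s),\ \Big(\mu\binom si-d^i_k(s)\Big)_+\Big\}.
\]
The next lemma shows that faults do not add up along the trellis. Only the largest nearby fault matters.

\begin{lem}\label{lem:acc}
There is a constant $s_0$ such that, if position $k$ of level $i$ is interior and not heavy at time $s\ge s_0$, then
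\[
\min\{f^i_{k-1}(s),g^i_k(s)\}\ge\mu_i\binom si+1-Y,\qquad a^i_k(s)\ge\mu_i\binom si-Y,
\]
where $Y=\max\{X^i_j(\tau):0<|j-k|\le s,\ \gamma s\le\tau<s\}$.
\end{lem}

\begin{proof}
Follow the forward message from time $s'=\lceil\gamma s\rceil$, writing $f(\tau)=f^i_{k-1-(s-\tau)}(\tau)$. Then $f(\tau+1)=h(\tau)+(f(\tau)\boxplus d(\tau))$, where $h(\tau)$, $d(\tau)$, and the corresponding size $X(\tau)\le Y$ belong to position $k-(s-\tau)$. Let $\Delta(\tau)=\mu_{i-1}\binom\tau i-f(\tau)$. We have
\[
f(\tau)\boxplus d(\tau)\ge\mu_{i-1}\binom\tau i-\max\{\Delta(\tau),X(\tau)\}-e^{-(\mu-\mu_0)\binom\tau i}.
\]
If $X(\tau)=z_i(\tau)$, this holds because the left side is at least $-\ell\binom\tau i$ by \eqref{eq:cap}. Otherwise $d(\tau)\ge\mu\binom\tau i-X(\tau)$, and it follows from the second part of \eqref{eq:box}.

The exponential terms sum to at most one for large $s$, and $\Delta(s')\le z_i(s')$. Iteration therefore gives
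\[
\Delta(s)\le\max\{z_i(s'),Y\}+1+\max_{s'\le\tau_0<s}\ \sum_{\tau=\tau_0}^{s-1}\Big(\mu_{i-1}\binom{\tau}{i-1}-h(\tau)\Big).
\]
Since $k$ is not heavy, the last term is at most $\gamma s(\mu+\ell)\binom{s}{i-1}\le2m\gamma z_i(s)$. Also $z_i(s')\le2\gamma z_i(s)$. The bound on $f^i_{k-1}(s)$ now follows from \eqref{eq:gamma} for large $s$. The backward message is treated in the same way, and \eqref{eq:box} gives the bound on $a^i_k(s)$.
\end{proof}

\begin{cor}\label{cor:acc}
After increasing $s_0$, the following hold for $s\ge s_0$.

(a) A position that is weak at time $s$ is not interior, or is heavy, or is within distance $s$ of another position that is faulty at a time in $[\gamma s,s)$.

(b) If position $j$ of level $i-1$ is faulty at time $s+1$, and $k=\pi_{i-1}(j)$, then one of the positions $k,k+1$ of level $i$ is weak or faulty at time $s$.
\end{cor}

\begin{proof}
Part (a) is the case $Y=0$ of the lemma. If (b) failed, \eqref{eq:bp} would give $d^{i-1}_j(s+1)\ge2\mu_i\binom si-2\ln2\ge\mu\binom{s+1}{i-1}$.
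\end{proof}

For the early iterations we use a variant of the standard Bhattacharyya recursion \cite{RU08}. Let $0<\lambda\le1/2$, and suppose that the inputs in each computation tree are independent, with $\E e^{-\lambda L_k}\le b$. Let $F_i(s)$ be the largest value of $\E e^{-\lambda M}$ over the messages $M=f^i_k(s),g^i_k(s)$. Define $D_i(s)$ in the same way for the messages $d^i_k(s)$. Raising \eqref{eq:box} to the power $\lambda$ gives
\begin{equation}\label{eq:mgf}
\begin{aligned}
F_1(s+1)&\le b\,(F_1+D_1),& F_i(s+1)&\le2F_{i-1}(F_i+D_i),\\
D_m(s+1)&\le(2F_m)^{q-1},& D_{i-1}(s+1)&\le(F_i+D_i)^2,
\end{aligned}
\end{equation}
for $2\le i\le m$, with the right sides evaluated at time $s$.

\begin{lem}\label{lem:de}
(a) There is a $b_0>0$ such that $b\le b_0$ implies $F_i(2m+n),D_i(2m+n)\le e^{-\binom ni}$ for all $i$ and $n\ge0$. In particular, $L$ is convergent if $\E e^{-L/2}\le b_0$.

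(b) Let $L$ be convergent with mean $\mu$, and let $(q-1)\mu_0>\mu$. Under density evolution, a position is weak or faulty at time $s$ with probability $e^{-\Omega(s)}$.
\end{lem}

\begin{proof}
Suppose that $(1+\zeta)b\le e^{-\nu}$, where $\nu>0$ and $0<\zeta\le1$. The quantity
\[
\Lambda=\sup_{n\ge0,\ i\le m}\exp\Big(\nu\binom{n+1}{i}-2\nu\binom{n}{\min\{i+1,m\}}\Big)
\]
is finite and at least one. Put $\varepsilon_0=\zeta/(4\Lambda)$. Substitution in \eqref{eq:mgf} shows that the bounds
\begin{equation}\label{eq:super}
F_i(s_*+n)\le\varepsilon_0e^{-\nu\binom ni},\qquad D_i(s_*+n)\le\zeta\varepsilon_0e^{-\nu\binom ni}\qquad(1\le i\le m)
\end{equation}
pass from $n$ to $n+1$.

For (a), take $\nu=\zeta=1$. All initial values are at most one. By \eqref{eq:mgf}, for bounded $s$ we have $F_i(s)=O(b)$ when $s\ge i$, and $D_i(s)=O(b)$ when $s\ge2m+1-i$. So \eqref{eq:super} holds with $s_*=2m$ if $b$ is small.

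For (b), choose $\lambda$ so small that $\E e^{-\lambda L}<e^{-\lambda\mu_0}$, and take $\nu=\lambda\mu_0$. By convergence and Jensen's inequality, \eqref{eq:super} holds at $n=0$ for some $s_*$. Markov's inequality and $\mu_i<\mu_0$ then bound the probability of being weak. For faults, first substitute \eqref{eq:super} in the second line of \eqref{eq:mgf}, and then apply Markov's inequality, using $(q-1)\mu_0>\mu$ at level $m$.
\end{proof}

\section{Fault propagation through the repetition code}
\label{sec:rep}

At level $m$, several faults can combine at an information node and create a larger one. We now bound the total size of the faults that can be produced in this way.

Fix $t$, and call two distinct real numbers \emph{neighbors} if they are at distance at most $t$. For a finite set $\cP$ of reals, let $\Gamma_t(\cP)$ be the number of pairs of consecutive points that are neighbors. This equals $|\cP|$ minus the number of connected components of the neighbor relation. Consequently:
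\begin{itemize}
\item[(G1)] At most $2\Gamma_t(\cP)$ points of $\cP$ have a neighbor in $\cP$.
\item[(G2)] If values are assigned to the points, at most $\Gamma_t(\cP)$ points have a neighbor in $\cP$ of strictly larger value.
\item[(G3)] Adding a point increases $\Gamma_t$ by $0$, $1$, or $2$.
\end{itemize}

Let each position $k$ of level $m$ carry a value $\bar X_k\in[0,\bar z]$. Let $\cA$ be a finite set of reals outside $[N]$, called \emph{anchors}, each with value $+\infty$. They will stand for the heavy positions and the ends of the trellis. Let $Y_j$ be the largest value of a position or anchor that is a neighbor of $j$. Put
\[
\hat X_u=\max_{k\in P(u)}\bar X_k,\qquad U(y)=\{u:\hat X_u>y\}.
\]

\begin{lem}\label{lem:rep}
Let $r\in\{1,2\}$, $0<\theta\le1$, $\kappa=1+r/2+\theta/30$, $y>0$, and $\sigma\ge0$. Suppose that

(i) for each $k$ with $\bar X_k>y$ there is a $z\ge\bar X_k$ such that
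\[
\sum_{j\text{ sibling of }k}\min\{Y_j,z\}\ge\bar X_k+(r+\theta)z;
\]

(ii) $\Gamma_t(P(U)\cup\cA)\le\kappa|U|+2\sigma$ for every $U\subseteq U(y)$.

Then
\[
\sum_{u\in U(y)}\hat X_u\le C\big(y|U(y)|+\sigma\bar z\big),
\]
where $C$ depends only on $q$ and $\theta$.
\end{lem}

\begin{proof}
Write $\epsilon=\theta/30$ and $E_0=y|U(y)|+\sigma\bar z$. Note that $\kappa\le\frac45(r+1)$. Replace all values $\bar X_k\le y$ by zero. This lowers each $Y_j$ by at most $y$.

Let $0<\omega\le\bar X_k$. Then at least one of the following holds:
\begin{itemize}
\item[(A)] at least $r+1$ siblings $j$ of $k$ have $Y_j>\omega$;
\item[(B)] $\sum_{j\text{ sibling of }k}\min\{Y_j,\omega\}\ge(r+1+\theta)\omega-qy$.
\end{itemize}
Indeed, if (A) fails, then replacing $z$ by $\omega$ lowers the sum in (i) by at most $r(z-\omega)$, which gives (B). In both cases,
\begin{equation}\label{eq:both}
\sum_{j\text{ sibling of }k}\min\{Y_j,\omega\}\ge(r+1)\omega-qy.
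\end{equation}

For a vector $(\omega_u)$ with $0\le\omega_u\le\hat X_u$, let $\cP_v(\omega)=\cA\cup P(\{u:\omega_u>v\})$. Hypothesis (ii) gives
\begin{equation}\label{eq:layer}
\int_0^{\bar z}\Gamma_t(\cP_v(\omega))\,dv\le\kappa\sum_u\omega_u+2\sigma\bar z.
\end{equation}

We first construct a vector $\omega$ that measures the faults involved in feedback. Given $\omega$, assign to each position the entry of its owner and to each anchor $+\infty$. Let $V_j$ be the largest of these numbers among the neighbors of $j$, and define
\[
\Phi(\omega)_u=\max_{k\in P(u)}\min\{\bar X_k,(1+\epsilon)V_k\}.
\]
The map $\Phi$ is monotone and continuous, and $\Phi(\omega)\le\hat X$.

Start from $\omega^\circ_u=\max_{j\in P(u)}\min\{\bar X_j,Y_j\}$. Let $j$ attain this maximum, and let its neighbor $j'$ attain $Y_j$. Either $j'$ is an anchor, or its owner $u'$ has $\omega^\circ_{u'}\ge\omega^\circ_u$, because $Y_{j'}\ge\bar X_j$. Hence $\Phi(\omega^\circ)\ge\omega^\circ$, and the iterates increase to a fixed point $\omega$. For every $j\in P(u)$, this fixed point satisfies
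\begin{equation}\label{eq:fp}
\omega_u\ge\min\{\bar X_j,Y_j\},\qquad V_j\ge\min\{Y_j,(1+\epsilon)\omega_u\}.
\end{equation}
For the second inequality, let $j'$ attain $Y_j$. If $j'$ is not an anchor, use $V_{j'}\ge\omega_u$ in the fixed point equation of its owner.

For each $u$ with $\omega_u>0$, choose a position $k$ attaining $\Phi(\omega)_u$. Give $u$ type A if (A) holds for $k$ and $\omega_u$, and type B otherwise. Let $W_A$ and $W_B$ be the sums of $\omega_u$ over the two types, and let $W=W_A+W_B$.

A position $j\in P(u)$ lies in $\cP_v(\omega)$ and has a neighbor there whenever $v<\min\{\omega_u,V_j\}$. By (G1) and \eqref{eq:layer},
\[
\sum_u\sum_{j\in P(u)}\min\{\omega_u,V_j\}\le(r+2+2\epsilon)W+4\sigma\bar z.
\]
The chosen position $k$ contributes at least $(1-\epsilon)\omega_u$. By \eqref{eq:fp}, each sibling contributes at least $\min\{Y_j,\omega_u\}$. The left side is thus at least $(r+2-\epsilon)W+\theta W_B-qy|U(y)|$, and we obtain
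\[
W_B\le W/10+O(E_0).
\]
By \eqref{eq:fp}, a node of type A owns $r+1$ positions with $V_j>\omega_u$. So (G2) and \eqref{eq:layer} give $(r+1)W_A\le\kappa W+2\sigma\bar z$, and hence
\[
W_A\le4W/5+O(E_0).
\]
Adding the two estimates yields $W=O(E_0)$.

Finally, apply (G2) to $\cP_v(\hat X)$ with the values $\bar X$. A position $j\in P(u)$ has a neighbor of larger value in this set whenever $\bar X_j\le v<\min\{Y_j,\hat X_u\}$. By \eqref{eq:fp}, these $v$ have measure at least $\min\{Y_j,\hat X_u\}-\omega_u$. Using \eqref{eq:both} with $\hat X_u$ in place of $\omega$, and then \eqref{eq:layer}, we get
\[
(r+1)\sum_u\hat X_u-qy|U(y)|-qW\le\kappa\sum_u\hat X_u+2\sigma\bar z.
\]
The lemma follows from $\kappa\le\frac45(r+1)$ and $W=O(E_0)$.
\end{proof}

\section{Asymptotic ensemble analysis}
\label{sec:ens}

Partition $[N]$ into consecutive \emph{$t$-blocks} of length $t$, the last of which may be shorter. Let $\|S\|_t$ denote the number of $t$-blocks that meet a set $S$. We need three properties of the interleavers, at all scales simultaneously.

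\begin{lem}\label{lem:int}
Given $\epsilon,\varepsilon,\eta\in(0,1)$, there are $\xi_0>0$ and $t_*$ such that almost every code satisfies the following for all $t_*\le t\le N$ and $i<m$.
\begin{itemize}
\item[(P1)] If $|U|t^m\le N$, then $\Gamma_t(P(U)\cup\{0,N+1\})\le\big(\frac{m}{m-1}+\epsilon\big)|U|$.
\item[(P2)] If $S$ is a union of $n$ $t$-blocks and $nt^2\le\xi_0N$, then $\Gamma_t(\pi_i^{-1}(S))\le\varepsilon nt$.
\item[(P3)] If $S$ is a union of $n$ $t$-blocks and $nt\le\xi_0N$, then at most $8n/(\eta t)$ $t$-blocks contain $\eta t$ or more points of $\pi_i(S)$.
\end{itemize}
\end{lem}

\begin{proof}
A uniform $p$-subset $\cP$ of $[N]$, $1\le p\le N/2$, divides $[0,N+1]$ into $p+1$ gaps. Any specified $j\le p$ gaps all have length at most $t$ with probability at most $t^j\binom{N}{p-j}/\binom Np\le(2pt/N)^j$. If $2pt\le N$, the gaps cannot all be this short, and therefore
\begin{equation}\label{eq:gaps}
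\Pr\{\Gamma_t(\cP\cup\{0,N+1\})\ge j\}\le2^{p+1}(2pt/N)^j\qquad(j\ge0).
\end{equation}
Empty sets satisfy all three properties, so let $n\ge1$.

For (P1) with $|U|=n\le N/t_*^m$, it suffices to consider $t=(N/n)^{1/m}$. There are at most $(eN/n)^n$ choices of $U$. By \eqref{eq:gaps}, the failure probability for this $n$ is at most $[C(n/N)^{\epsilon/2}]^n$.

For (P2), put $\xi=nt^2/N$. There are at most $(2et/\xi)^n$ choices of $S$. For $t\ge4/\varepsilon$, the failure probability is at most
\[
(2et/\xi)^n\,2^{nt+1}(2\xi)^{\varepsilon nt}\le(C\xi^{3\varepsilon/4})^{nt}.
\]

For (P3), put $\xi=nt/N$ and $n'=\lfloor8n/(\eta t)\rfloor+1$. If $\eta t>8$, then $n'\le n$. There are at most $(2e/\xi)^{2n}$ choices of $S$ and of $n'$ blocks. These blocks contain at least $\eta n't$ points of $\pi_i(S)$ with probability at most $2^{n't}\xi^{\eta n't}$. Since $\eta n't>8n$, the failure probability is at most $(C\xi^{3\eta/4})^{n't}$, where $n't\ge(n+t)/2$.

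For large $t_*$ and small $\xi_0$, all three bases are at most $1/2$. The bounds are then dominated by summable sequences, and each tends to zero for fixed $n$ and $t$. Their sum tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:cond}, we can choose $\theta\in(0,1]$ and the numbers $\mu_i$ so that
\begin{equation}\label{eq:theta}
(q-1)\mu_m-\mu>(r+\theta)(\mu+\ell).
\end{equation}
For a time interval $J$, let $\cF_i(J)$ and $\cH_i(J)$ be the sets of positions of level $i$ that are faulty, respectively heavy, at some time in $J$. Put $n_i(t)=T^m/t^i$, which is at least one for $t\le T$. We prove by induction on $t\in[t_0,T]$ that
\begin{equation}\label{eq:inv}
|\cF_i([t/2,t])|<A_i\,n_i(t),\qquad\|\cH_i([t/2,t])\|_t\le\varepsilon_i\,n_i(t)\qquad(1\le i\le m).
\end{equation}
Here $A_1\ge\dots\ge A_m=1$ and $\varepsilon_1\le\dots\le\varepsilon_m\le1$. At $t=T$, \eqref{eq:inv} says that level $m$ has no fault. Then every $q-1$ of the messages entering an information node have a positive sum, so all decisions are correct.

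The constants are chosen in the order
\[
(A_i),\quad R,\quad(\varepsilon_i),\quad c,\quad t_0,\quad t_1,\quad\delta,
\]
where $R$ is an integer introduced in Step 4. The letter $C$ denotes constants that do not depend on $R$ or on anything chosen after it. We apply Lemma~\ref{lem:int} with $\epsilon=\theta/30$, $\varepsilon=\varepsilon_1$, and $\eta=\gamma/12$. We take $t_0$ larger than $s_0$, $t_*$, and $1/\varepsilon_1$. We take $t_1$ so large that, for $t>t_1$, all times used in Steps 2--4 are at least $t_0$.

\emph{Step 1: The channel.} We first prove the bound on $\cH_1$ for all $t\in[t_0,T]$. If a $t$-block meets $\cH_1([t/2,t])$, then the union of this block and the adjacent blocks contains either $\gamma t/8$ altered LLRs, or an interval on which the unaltered sum of $\mu_0-L_j$ exceeds $\gamma\ell t/4$.

The first case accounts for at most $24\delta N/(\gamma t)$ blocks. The second has probability at most $9t^2e^{-\gamma^2t/96}$ by Hoeffding's inequality. These events are independent for blocks with indices in one residue class modulo three. For fixed $\beta>0$, the probability that more than $\beta N/t$ of them occur is at most
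\[
2^{2N/t}\big(9t^2e^{-\gamma^2t/96}\big)^{\beta N/(3t)}=e^{-\Omega(N)},
\]
uniformly in $t\ge t_0$, if $t_0$ is large. Take $\beta=\varepsilon_1c^m/4$ and $\delta$ small, and sum over $t$.

Next consider the bounded times $s\le t_1$. In almost every code, all but $o(N)$ positions have neighborhoods of the relevant depth that contain no cycle and no known node. Each LLR influences a bounded number of messages. By Lemma~\ref{lem:de}(b) and the bounded differences inequality, with probability $1-e^{-\Omega(N)}$ the number of weak or faulty positions at each time $s\in[\gamma t_0/2,t_1]$ is at most $Ne^{-c_1s}$, where $c_1>0$ does not depend on $t_0$ or $t_1$. The alterations add at most $O_{t_1}(\delta N)$ positions.

A heavy position of level $i\ge2$ lies within distance $t$ of the image of a position that was weak at a time in $[\gamma t/2,t]$. Hence \eqref{eq:inv} holds for $t_0\le t\le t_1$ if $t_0$ is large and $\delta$ is small.

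The rest of the proof is deterministic. Let $t>t_1$, and assume \eqref{eq:inv} at all earlier times from $t_0$ on. Cover $[\alpha t,t-1]$ by the intervals $[s/2,s]$ with $s=t-1,\lfloor(t-1)/2\rfloor,\dots$ and $s\ge\alpha t$. For $\alpha t\ge t_0$ this gives
\begin{equation}\label{eq:cover}
|\cF_i([\alpha t,t-1])|\le2\alpha^{-i}A_in_i(t),\qquad
\|\cH_i([\alpha t,t-1])\|_t\le4\alpha^{-i}\varepsilon_in_i(t).
\end{equation}

\emph{Step 2: Faults below level $m$.} Let $J=[\gamma^3t/4,t-1]$. For $i\ge2$, let $Z_i$ be the set of positions within distance $t+1$ of $\{0,N+1\}\cup\cF_i(J)\cup\cH_i(J)$. By \eqref{eq:cover}, $\|Z_i\|_t<CA_in_i(t)$. We define $A_{i-1}=CA_i$ with this constant. Corollary~\ref{cor:acc} gives
\begin{equation}\label{eq:Z}
\pi_{i-1}\big(\cF_{i-1}([\gamma^2t/2,t])\big)\subseteq Z_i.
\end{equation}
Hence $|\cF_{i-1}([t/2,t])|\le t\|Z_i\|_t<A_{i-1}n_{i-1}(t)$.

\emph{Step 3: Heavy positions above level 1.} Let $i\ge2$. Let $S$ consist of $\cH_{i-1}(J)$ and the positions within distance $t$ of $\{0,N+1\}$. If a block meets $\cH_i([t/2,t])$, then it or an adjacent block contains at least $2\eta t$ images of positions that were weak at a time in $[\gamma t/2,t-1]$. By Corollary~\ref{cor:acc}(a) and \eqref{eq:Z}, that block is of one of two kinds:
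\begin{enumerate}
\item it contains at least $\eta t$ points of $\pi_{i-1}(S)$;
\item it contains at least $\eta t$ points whose preimages have a neighbor in $\pi_{i-1}^{-1}(Z_i)$.
\end{enumerate}
Both $t\|S\|_t$ and $t^2\|Z_i\|_t$ are at most $CT^m\le Cc^mN$, so (P2) and (P3) apply when $c$ is small.

By (P3) and \eqref{eq:cover}, there are at most $C/t+C\varepsilon_{i-1}n_i(t)$ blocks of the first kind. Now take any $n'\le\|Z_i\|_t$ blocks of the second kind, and apply (P2) to their union with the blocks that meet $Z_i$. By (G1), $\eta tn'\le4\varepsilon_1t\|Z_i\|_t$. If $4\varepsilon_1<\eta$, the value $n'=\|Z_i\|_t$ is impossible. So there are at most $4\varepsilon_1\|Z_i\|_t/\eta$ blocks of the second kind in all.

Since $1/t\le\varepsilon_1\le\varepsilon_{i-1}$, we obtain $\|\cH_i([t/2,t])\|_t\le C\varepsilon_{i-1}n_i(t)$. We define $\varepsilon_i=C\varepsilon_{i-1}$ with this constant. All the $\varepsilon_i$ can still be made arbitrarily small through the choice of $\varepsilon_1$.

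\emph{Step 4: Faults at level $m$.} Write $n=n_m(t)$, $\bar z=z_m(t)$, $y_0=2^{-R}\bar z$, and $\alpha=2^{-R/m}$, with $R\ge m$. We use Section~\ref{sec:rep} with
\[
\bar X_k=\max_{s<t}X^m_k(s).
\]
The anchors are $0$, $N+1$, and one point $j+1/2$ for the first position $j$ of each $t$-block that meets $\cH_m([\alpha t/2,t-1])$. Let $\sigma$ be the number of these blocks. Since $z_m(s)\le(s/t)^m\bar z$, a value $\bar X_k>y_0$ is attained at a time $s>\alpha t$. By \eqref{eq:cover},
\begin{equation}\label{eq:apriori}
|U(y_0)|\le2^{R+1}n,\qquad\sigma\le2^{R+m+2}\varepsilon_mn.
\end{equation}
Take $c$ so small that $2^{R+2}c^m\le1$. Since $m/(m-1)\le1+r/2$, (P1) and (G3) give
\begin{equation}\label{eq:sparse}
\Gamma_t(P(U)\cup\cA)\le\kappa|U|+2\sigma\qquad\text{whenever }|U|\le2^{R+2}n.
\end{equation}

Suppose that $k$ is faulty at a time $s\in[\alpha t,t]$, and put $\beta_j=\big(\mu_m\binom{s-1}{m}-a^m_j(s-1)\big)_+$. By \eqref{eq:cap}, $\beta_j\le z_m(s)$. We also have $\beta_j\le Y_j$. This follows from Lemma~\ref{lem:acc} if $j$ is interior and not heavy at time $s-1$, and otherwise $j$ is a neighbor of an anchor. The last line of \eqref{eq:bp} and \eqref{eq:theta} now imply, for large $t_0$,
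\begin{equation}\label{eq:rule}
\sum_{j\text{ sibling of }k}\min\{Y_j,z_m(s)\}\ge\sum_{j\text{ sibling of }k}\beta_j\ge X^m_k(s)+(r+\theta)z_m(s).
\end{equation}

Thus Lemma~\ref{lem:rep} applies for every $y\ge y_0$. With $I(y)=\sum_u(\hat X_u-y)_+$, it gives
\[
I(y)\le C\big(y|U(y)|+\sigma\bar z\big).
\]
In particular, $I(y_0)\le C(n+\sigma)\bar z$. We iterate by the hole-filling method \cite{Wid71}. Since $y|U(2y)|\le I(y)-I(2y)$, the inequality at $2y$ can be rearranged as
\[
I(2y)\le\rho I(y)+\sigma\bar z,\qquad\rho=\frac{2C}{2C+1}<1.
\]
Fix an integer $R_1$ with $2^{-R_1}\le\theta2^{-m-1}/q$, let $R>R_1$, and put $y_1=2^{-R_1}\bar z$. Iteration from $y_0$ to $y_1/2$ yields
\begin{equation}\label{eq:large}
|U(y_1)|\le\frac{2I(y_1/2)}{y_1}\le C(\rho^Rn+\sigma).
\end{equation}

It remains to count the smaller faults. Let $U'$ be the set of nodes outside $U(y_1)$ that own a position which is faulty at a time $s\in[t/2,t]$. Since $y_1\le\theta z_m(s)/q$, \eqref{eq:rule} shows that such a node owns $r+1$ positions $j$ with $Y_j>y_1\ge\bar X_j$. For any $U''\subseteq U'$ with $|U''|\le2n$, (G2) and \eqref{eq:sparse} give
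\[
(r+1)|U''|\le\kappa\big(|U''|+|U(y_1)|\big)+2\sigma.
\]
Together with \eqref{eq:apriori} and \eqref{eq:large}, this implies
\[
|U''|+|U(y_1)|\le C(\rho^R+2^R\varepsilon_m)\,n.
\]
Choose $R$ large, and then $\varepsilon_1$ small, so that the right side is less than $n/q$. Then $U'$ has no subset of size $\lfloor2n\rfloor$, and we may take $U''=U'$. Each node owns $q$ positions, so $|\cF_m([t/2,t])|<n$.

This completes the induction. Decreasing $\delta$ if necessary makes the exceptional probability in Step 1 at most $e^{-\delta N}$.
\end{proof}

\section{Evaluation for the binary symmetric channel}

On the BSC with crossover probability $0<p<1/2$, the LLRs are $\pm\ell$ with $\ell=\ln\frac{1-p}{p}$, and $\mu=(1-2p)\ell$. By Lemma~\ref{lem:de}(a), this law is convergent for all small $p$.

\begin{cor}\label{cor:bsc}
Let $m=2$ and $q\ge8$, or $m\ge3$ and $q\ge5$. On any BSC for which density evolution converges, and for every sufficiently small $c>0$, almost every code has block error probability $e^{-\Omega(N)}$ after $\lfloor cN^{1/m}\rfloor$ iterations of BP.
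\end{cor}

\begin{proof}
Put $\varrho=(q-2)/r-1\ge2$. If \eqref{eq:cond} fails, then $(1-2p)^2\le\varrho^{-2}$. We show that density evolution cannot converge in this case.

For a message $M$ with a symmetric law, $\E e^{-M/2}=\E\,\mathrm{sech}(M/2)$. Let $\chi(M)$ be one minus the square of this number, so that $\chi(L)=(1-2p)^2$. For independent messages,
\[
\chi(M+M')\le\chi(M)+\chi(M'),\qquad\chi(M\boxplus M')\le\chi(M)\chi(M').
\]
The second of these standard bounds \cite{RU08} follows from Jensen's inequality, since $\sqrt{x^2+y^2-x^2y^2}$ is convex in each variable on $[0,1]$.

Set $\psi_1=\frac43\varrho^{-2}\le\frac13$ and $\psi_{i+1}=\frac43\psi_i^2$. The recursion \eqref{eq:bp} preserves the bounds $\chi(f^i),\chi(g^i)\le\psi_i$ and $\chi(d^i)\le1/4$. For $d^m$, this follows from
\[
(q-1)\psi_m^2\le(2\varrho+3)\psi_2^2\le6(2\varrho+3)\varrho^{-8}<\tfrac14.
\]
Convergence would require $\chi(d^i)\to1$.
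\end{proof}

\begin{cor}\label{cor:adv}
Let $m=2$ and $q\ge7$, or $m\ge3$ and $q\ge5$, and let $\ell$ be a sufficiently large constant. For every sufficiently small $c>0$ there is a $\delta>0$ such that, for almost every code, $\lfloor cN^{1/m}\rfloor$ iterations of BP with inputs $\pm\ell$ correct every pattern of at most $\delta N$ errors.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to the constant $L=\ell$, which is convergent by Lemma~\ref{lem:de}(a).
\end{proof}

Neither conclusion holds for LP decoding \cite{FWK05} on the same graph. To see this, we combine an $(a,2)$ trapping set with the canonical completion of Koetter and Vontobel \cite{KV03}.

\begin{prop}\label{prop:lp}
Let $q\ge3$ and $m\ge2$. Almost every code has an interval of $B=O(N^{1-1/\log_2(2q)})$ code bits such that LP decoding on the factor graph fails whenever all of them are received in error. Its block error probability on the BSC is therefore at least $p^B=e^{-o(N)}$.
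\end{prop}

\begin{proof}
Delete the known nodes. In almost every code, $O(1)$ checks now have degree two and the others have degree three. LP decoding fails if some vector of the fundamental cone has negative cost. This cone consists of the nonnegative vectors on the variable nodes for which no entry at a check exceeds the sum of the other entries at that check.

Choose an interval of $B$ code bits all of whose checks have degree three. Let $S$ contain the variable nodes of its two end checks and of all checks of degree two. Give each variable node the value $2^{-j}$, where $j$ is the least number of checks on a path from it to $S$. This vector lies in the cone. There are $O((2q)^j)$ nodes at distance $j$, and $O(N)$ nodes in total. So the entries sum to at most $CN^{1-1/\log_2(2q)}$, with $C$ independent of $B$.

Now add one to each entry in the interval. The end checks have entries $(2,1,1)$, and all other inequalities are preserved. If $B$ exceeds the above sum and the whole interval is in error, the cost is negative.
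\end{proof}

We finally show that Corollaries~\ref{cor:bsc} and~\ref{cor:adv} are false for the rate-$1/3$ RAA ensemble.

\begin{thm}\label{thm:trap}
Let $m=2$ and $q=3$, and fix a sufficiently small $p>0$. Almost every code has the following properties for all $s$ with $\ln N\le s\le N^{2/3}/\ln N$.

(a) A single pattern of at most $N^{2/3}\ln N$ errors, the same for all $s$, makes BP with inputs $\pm\ln\frac{1-p}p$ decide two information bits wrongly at iteration $s$.

(b) The block error probability of BP at iteration $s$ on the BSC is at least $\exp(-N^{2/3}\ln N)$.
\end{thm}

\begin{proof}
We use Section~\ref{sec:acc} with $\mu=1$ and $1>\mu_0>\mu_1>\mu_2>1/2$. Put
\[
w=\lceil N^{1/3}\ln\ln N\rceil,\qquad B=\lceil18w/\gamma\rceil,\qquad s_1=\lceil(\ln N)^{2/3}\rceil.
\]
We write ``w.h.p.'' for probability $1-o(1)$ over the code and the noise.

\emph{The trapping set.} We start from an input of weight two, as in \cite{KU98}. Count the pairs of information nodes whose first, second, and third copies are, respectively, within distance $w$ at level 2. The mean is $\Theta(w^3/N)\to\infty$, and the second moment is asymptotic to the square of the mean. So such a pair $u,u'$ exists w.h.p. The outer accumulator maps it to a word with support $S$, where $|S|\le3w$.

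Let $Q=\pi_1^{-1}(S)$ and $Q'=Q+B$. Given $\pi_2$, the set $Q$ is uniform, and w.h.p.\ it stays at distance more than $2B$ from both ends. Let $E$ be the modulo-two sum of the intervals $[j,j+B-1]$, $j\in Q$. Then $|E|\le3wB=o(N^{2/3}\ln N)$. The nodes $u$, $u'$, $x^2_k$ ($k\in S$), and $x^1_k$ ($k\in E$) form a trapping set. Its odd checks are exactly the checks $Q'$ of level 1.

\emph{The received word.} Let $S_0$ be the set of code bits that occur twice in the computation tree of some message of time at most $s_1$. Each lies within distance $O(s_1)$ of a cycle of length $O(s_1)$, so $|S_0|=N^{o(1)}$ w.h.p. For (a), let $L'_k=\ell$ for all $k$. For (b), draw $L'$ from the BSC and then reset it to $\ell$ on $S_0$. The decoder receives $L'$ with the signs on $E$ reversed.

Reverse the signs of all messages entering or leaving a variable node of the trapping set. The resulting messages obey \eqref{eq:bp} with input $L'$, except that the checks in $Q'$ negate their outputs. We claim that w.h.p., for these messages,
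\begin{equation}\label{eq:claim}
\text{no position is faulty and no position of level 2 is weak, for }\gamma^2s_1\le s\le N^{2/3}/\ln N.
\end{equation}
All transformed messages $a^2_k(s)$ are then positive, so the actual decoder decides $u=u'=1$.

\emph{Times up to $s_1$.} W.h.p., no computation tree of time at most $s_1$ contains two copies of checks in $Q'$. To see this, condition on $\pi_2$ and $Q$. Since $w^2s_1=o(N)$, we may assume that the points of $Q'$ are more than $8s_1$ apart from each other and from $Q$. Exposing their neighborhoods of radius $4s_1$ reveals $wN^{o(1)}$ further values of $\pi_1$. Each has probability at most $wN^{o(1)-1}$ of leading to within distance $8s_1$ of a node already seen, of $Q$ or $S$, or of a cycle of length at most $8s_1$. Here distances and cycles refer to the graph without the edges of $\pi_1$. The total probability is $N^{-1/3+o(1)}$.

In a computation tree, negating the output of one level-1 check is the same as negating the at most $s_1$ LLRs along one level-1 path below it. By the Lipschitz property, the message at the root differs by at most $2\ell s_1$ from that of ordinary BP with input $L'$. Up to time $s_1$, no random input is repeated in a tree, so Lemma~\ref{lem:de}(a) applies to the latter messages with $\lambda=1/2$. We use \eqref{eq:mgf} once more for $d^1$. By Markov's inequality, each of $f^2,g^2,d^2,d^1$ at a time $s\in[\gamma^2s_1,s_1]$ is below $\binom s2+1+2\ell s_1$ with probability $e^{-\Omega(s_1^2)}$. A union bound proves \eqref{eq:claim} for these times.

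\emph{Later times.} For $s_1<s\le N^{2/3}/\ln N$, consider three sets of level-1 positions:
\begin{enumerate}
\item those within distance $s+1$ of $\{0,N+1\}$, or heavy at a time in $[\gamma s,s]$;
\item those outside $Q$ and within distance $s$ of $Q'$;
\item those in $Q$ and within distance $s$ of $Q'$.
\end{enumerate}
We show that w.h.p., for all such $s$, every interval of length $2s+1$ contains at most $\gamma s/3$ images under $\pi_1$ of each set.

Undoing the reset on $S_0$ can only enlarge the first set, and makes it independent of $\pi_1$. By the inequalities of Hoeffding and Markov, w.h.p.\ it then has density $e^{-\Omega(s)}+O(s/N)$ for all $s>s_1$. The second set has density $O(ws/N)$. Given $\pi_2$ and $Q$, it is mapped uniformly into $[N]\setminus S$. For these two sets, the failure probability is at most
\[
\sum_s2N\,2^{2s+1}\big(e^{-\Omega(s)}+O(ws/N)\big)^{\gamma s/3}=o(1).
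\]
Indeed, the base is $e^{-\Omega(s_1)}$ for $s\le N^{1/3}$, and it is $o(1)$ throughout.

If $s\ge B/2$, the third set has at most $3w\le\gamma s/3$ elements. If $s<B/2$, each element $j$ has a different $j'\in Q$ with $|j-j'-B|\le B/2$. The expected number of these pairs is $O(w^2B/N)=o(s_1)$, so the bound again holds w.h.p.

Now assume \eqref{eq:claim} before time $s$. Lemma~\ref{lem:acc} applies to every level-1 position outside the three sets at all times in $[\gamma s,s)$, because its proof meets no check of $Q'$. Hence no position of level 2 is heavy at time $s$, and by Lemma~\ref{lem:acc} none is weak. This includes positions near the ends. In the absence of faults, the proof needs only a lower bound on the starting message, which here is positive by induction or is $+\infty$.

There is no fault at level 1 by Corollary~\ref{cor:acc}(b). There is none at level 2 because $d^2_k(s)\ge2\mu_2\binom{s-1}{2}\ge\binom s2$. This proves \eqref{eq:claim}, and hence (a).

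For (b), almost every code satisfies \eqref{eq:claim} with probability at least $1/2$ over $L'$. Fixing the noise on $S_0$ and reversing it on $E$ multiplies probabilities by at least $(1-p)^{|S_0|}e^{-\ell|E|}$. The block error probability is therefore at least $\frac12(1-p)^{|S_0|}e^{-\ell|E|}\ge\exp(-N^{2/3}\ln N)$.
\end{proof}

\section{Conclusions}

We have shown that the trapping sets enumerated in \cite{KGKC09} need not cause an error floor under exact BP. For $m\ge3$ and $q\ge5$, or $m=2$ and $q\ge8$, a suitable number of iterations of order $N^{1/m}$ gives exponentially small block error probability on every BSC for which density evolution converges. LP decoding on the same graphs has exponent zero. For the rate-$1/3$ RAA ensemble at small crossover probability, BP has exponent zero for every iteration count between $\ln N$ and $N^{2/3}/\ln N$, although the minimum distance and the stopping distance are linear.

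The constants $c$ and $\delta$ obtained here are small, and the results do not give a numerical estimate of the error floor at practical lengths. Whether BP corrects a linear number of errors remains open for $m=2$ with $q\in\{4,5,6\}$, and for $m\ge3$ with $q\le4$. The upper bound \eqref{eq:cap} uses both the flooding schedule and the boundedness of the channel LLRs. The turbo schedule and the Gaussian channel with unclipped inputs are therefore not covered.

\end{document}
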